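\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\widehat{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Black-box tests for data-conditional stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and Barber showed that an assumption-free black-box test of algorithmic stability has almost no power when all $n$ labeled points are needed for training. They asked whether stability \emph{conditional on the observed data} can be tested with more power. We show that the answer depends on ties in the data. For continuous responses, power is again at most $\alpha/(1-\delta)$, where $\alpha$ is the error level and $\delta$ is the tolerated probability of instability. But with $R$ ties, a test that is valid for every algorithm and distribution certifies a perfectly stable algorithm with probability at least $\min\{1,\alpha\delta\sqrt{2\pi R}\}$. We prove a matching hardness result, including the constant for small $\delta$: over distributions with $K$ unknown support points, the optimal power is asymptotically $\min\{1,\alpha\delta n\sqrt{\pi/K}\}$. For algorithms that are stable only on average, and uniformly distributed data, the threshold for testability moves from $K\asymp n^2$ to $K\asymp n^{3/2}$.
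\end{abstract}

\section{Introduction}

A regression algorithm turns a training set into a prediction rule,
\[
\A:\ \D=\big((X_1,Y_1),\dots,(X_n,Y_n)\big)\ \mapsto\ \widehat\mu:\mathbb{R}^d\to\mathbb{R}.
\]
It is $(\eps,\delta)$-stable if, with probability at least $1-\delta$, deleting one training point moves the prediction at a new point by at most $\eps$. Under this condition the jackknife yields prediction intervals with guaranteed coverage and needs no holdout set \citep{BCRT}. When $\A$ is too complicated to analyze, one would like to check the condition by running $\A$.

\citet{KB} proved that this cannot be done in the case of most interest. With only $n$ labeled points, a black-box test that has level $\alpha$ for all algorithms and distributions has power at most $\alpha/(1-\delta)$. Their bound applies to discrete and continuous distributions alike, and \citet{LB} extended it to finite data spaces under a computational budget.

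\citet[Section 5.2]{KB} also suggested a way around the bound. The jackknife needs stability only at the dataset that was observed, with the next data point as the sole remaining source of sampling randomness. They left open whether this \emph{data-conditional} stability can be tested with more power, and \citet{LB} raise the question again.

This paper answers the question and determines how much power can be gained. For continuous responses, the bound $\alpha/(1-\delta)$ persists. For discrete data the power can reach one. This requires only that the sample contain enough repeated observations, and the number needed does not grow with $n$.

\section{Background and framework}

Let $Z_i=(X_i,Y_i)\in\mathbb{R}^d\times\mathbb{R}$ be i.i.d.\ from $P$, let $n\ge2$, and write $\D=(Z_1,\dots,Z_n)$. The model fitted to a dataset with seed $\xi\sim\mathrm{Uniform}[0,1]$ is $\A[\,\cdot\,;\xi]$. As in \citet{KB}, algorithms are measurable, and the law of the fitted model does not depend on the order of the training points. Throughout, $\eps\ge0$, $\alpha,\delta\in(0,1)$ and $[K]=\{1,\dots,K\}$. The letters $c,C$ denote positive universal constants.

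\subsection{Data-conditional stability}

For points $z_i=(x_i,y_i)$, define
\[
f(z_1,\dots,z_{n+1})=\PP\Big\{\big|\A[z_1,\dots,z_n;\xi](x_{n+1})-\A[z_1,\dots,z_{n-1};\xi](x_{n+1})\big|>\eps\Big\}.
\]
The probability is over the seed and a uniformly random reordering of $z_1,\dots,z_{n-1}$, both shared by the two fits. (The reordering has no effect if $\A$ is symmetric for each fixed seed.) Unconditional $(\eps,\delta)$-stability means that $\delta^*_\eps=\EE f(Z_1,\dots,Z_{n+1})$ is at most $\delta$.

The coverage proof for the jackknife compares the leave-one-out prediction at $X_i$ with the same prediction after a fresh point joins the training set. \citet{KB} propose to condition on $\D$ in this comparison. We formalize their proposal as follows.

\begin{definition}
Let $\D_{-i}$ be $\D$ without its $i$th point, and let $Z\sim P$ be independent of $\D$. Put
\[
\delta_\eps(\D)=\frac1n\sum_{i=1}^n\EE\big[f(\D_{-i},Z,Z_i)\mid\D\big].
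\]
The algorithm is \emph{$(\eps,\delta)$-stable conditionally on $\D$} if $\delta_\eps(\D)\le\delta$.
\end{definition}

Note that $\EE\,\delta_\eps(\D)=\delta^*_\eps$.

\subsection{Hypothesis testing framework}

A test receives $N_\ell\ge n$ labeled points, the first $n$ of which form $\D$, and $N_u$ unlabeled points. We take $N_\ell=n$ except in Section~\ref{sec:continuous}. The number $N_u\geq0$ is arbitrary everywhere.

A \emph{black-box test} calls $\A$ at most countably many times, on datasets and seeds that it chooses adaptively and possibly at random. The datasets may include synthetic points. It then outputs $\T=1$ (``certify'') or $\T=0$. Our hardness results allow the test to see each fitted model in full, as in \citet[Definition 3]{KB}. All queries and outputs are assumed measurable.

We call a test \emph{valid} if it issues a false certificate with probability at most $\alpha$:
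\begin{equation}\label{eq:valid}
\PP\big\{\T=1\text{ and }\delta_\eps(\D)>\delta\big\}\le\alpha\qquad\text{for all }\A\text{ and }P.
\end{equation}
Its \emph{power} is $\PP\{\T=1\}$. Requiring error control conditionally on $\D$, or replacing the average over $i$ by a maximum, would strengthen \eqref{eq:valid}. Our hardness results therefore cover those formulations too.

\subsection{Related work}

The perturbed algorithm in our hardness proofs is taken from \citet{KB}. Their perturbed distribution adds an atom of mass about $\delta/n$, and this does not work here: a dataset that misses the atom remains conditionally stable. We instead sample from a random finite population, a device used for distribution-free lower bounds by \citet{B20}, and place the instability on a random family of subsets of that population.

Support size $n^2$ is a known threshold in other problems. \citet{LeeB} found it for distribution-free inference on a regression function. \citet{AGSV} showed that a sample from a distribution on $K\ll n^2$ points can be enlarged undetectably, which they call sample amplification. \citet{FKMT} use amplification to estimate data-dependent probabilities, and the test in Section~\ref{sec:average} builds on this idea. These amplification guarantees assume a bound on the support size, whereas \eqref{eq:valid} must hold for every $P$. Theorem~\ref{thm:average} shows that this difference changes the threshold. Its exponent $3/2$ is the one found by \citet{BC} for testing uniformity on an unknown support, and we use their comparison of pairwise and three-way collisions.

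\section{Limits of data-conditional testing}

We first give a test whose power grows with the number of ties. We then show that no valid test does better in the minimax sense.

\subsection{The tie test}

Let $V_t=\{Z_1,\dots,Z_t\}$ be the set of distinct values among the first $t$ points, and let
\[
R=n-|V_n|
\]
be the number of ties. Let $\bar f$ be the average of $f$ over all orderings of its $n+1$ arguments. For a set $V$, put $\gamma(V)=\sup_{z\in V^{n+1}}\bar f(z)$. This is the largest leave-one-out instability rate of a dataset assembled from points of $V$.

A black-box test can compute $\gamma(V_n)$, using infinitely many independent seeds if $\A$ is randomized. Define
\[
q(r)=\max_{\lambda\ge0}\PP\{\mathrm{Poisson}(\lambda)=r\}=\frac{e^{-r}r^r}{r!},
\]
so that $q(0)=1$, and $1/q(r)\ge\sqrt{2\pi r}$ by Stirling's inequality. Given a tolerance $\gamma_0\in[0,\alpha\delta)$, the \emph{tie test} certifies with probability
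\[
\psi(\D)=\one\{\gamma(V_n)\le\gamma_0\}\cdot\min\Big\{1,\frac{\alpha\delta-\gamma_0}{q(R)}\Big\}.
\]

\begin{theorem}\label{thm:tie}
The tie test is valid. If $P$ is concentrated on a set $V$ with $\gamma(V)\le\gamma_0$, its power is at least
\[
\EE\min\big\{1,(\alpha\delta-\gamma_0)\sqrt{2\pi R}\big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:tie}. As distinct values accumulate, there is at most one moment at which $\gamma(V_t)$ first exceeds $\gamma_0$. To deceive the test, that moment must be $t=n+1$. Without ties an adversary can arrange this. Ties delay the arrival of new values by a random amount, so the moment can no longer be targeted.

The condition $\gamma(V)\le\gamma_0$ holds whenever $P$ is discrete and $\delta^*_\eps=0$. It also allows algorithms that are occasionally unstable. For example, $k$-nearest neighbors with random tie-breaking shared by the two fits has $\gamma(V)\le k/n$ for every $V$.

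For an illustration, take $\alpha=\delta=0.1$ and $\gamma_0=0$. A test of unconditional stability has power at most $1/9$. The tie test certifies a perfectly stable algorithm with probability one as soon as $R\ge1592$. A million draws from a uniform distribution on $3\times10^8$ points usually have that many ties, although more than $99.6\%$ of the distribution remains unseen.

\subsection{A matching bound for all valid tests}

Define the optimal power against perfectly stable algorithms by
\[
\beta(n,K)=\sup_{\T\text{ valid}}\ \inf\big\{\PP\{\T=1\}:\ P\text{ is supported on at most $K$ points},\ \delta^*_\eps=0\big\},
\]
where the infimum is over pairs $(\A,P)$. The test may depend on $K$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] If $\delta\le1/2$ and $K\ge20n$, then
\[
c\,\min\Big\{1,\alpha\Big(1+\frac{\delta n}{\sqrt K}\Big)\Big\}\le\beta(n,K)\le C\alpha\Big(1+\frac{\delta n}{\sqrt K}\Big).
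\]
\item[(b)] Along any sequence of parameters with $\delta\to0$, $K/n\to\infty$ and $\delta n/\sqrt K\to\infty$, with $\alpha$ allowed to vary,
\[
\beta(n,K)=(1+o(1))\min\big\{1,\alpha\delta n\sqrt{\pi/K}\big\}.
\]
The tie test with $\gamma_0=0$ attains this value.
\end{enumerate}
Moreover, for every algorithm $\A$ and every valid test, both upper bounds hold for the power at some $P$ supported on at most $K$ points.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We corrupt $\A$ on every training set that meets all members of a random family of subsets of the population, each of mass about $\delta$. If the sample avoids exactly one of these subsets, the test sees no corruption, but a fresh point triggers it with probability about $\delta$. This deceives the test over a range of about $1/\delta$ values of $R$, while $R$ fluctuates on the scale $n/\sqrt{2K}$. Varying the size of the population then gives the exact constant.

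\subsubsection{Optimality of the tie test}

When $\alpha,\delta\to0$ and $\alpha^2\delta^2n\to\infty$, part (b) locates the largest support size that permits power tending to one:
\[
K\sim\pi(\alpha\delta n)^2.
\]
The tie test reaches this threshold without knowing $K$. Unlabeled data, synthetic data and full access to the fitted models do not move it.

\section{Extensions}

\subsection{Continuous responses and extra labeled points}\label{sec:continuous}

For continuous responses there are no ties, and hardness holds at every individual distribution. We also allow $k$ labeled points beyond the training set. For $N_\ell=n+k$, define
\[
\kappa_c=\min_{1\le s\le n}\binom{n+k}{s}\Big/\binom{n-1}{s-1}.
\]
Call $\A$ \emph{uniformly stable} if deleting the last of $n$ training points never moves a prediction by more than $\eps$.

\begin{theorem}\label{thm:continuous}
\begin{enumerate}
\item[(a)] Suppose that under $P$ the conditional law of $Y$ given $X$ is almost surely nonatomic. Then, for every algorithm and every valid test,
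\[
\PP\{\T=1\}\le\alpha(1-\delta)^{-\kappa_c}.
\]
\item[(b)] There is a valid test, using full access to the fitted models, whose power is $\min\{1,2\alpha,\alpha(1+\kappa_c\delta)\}$ for every uniformly stable algorithm and every $P$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:continuous}. Letting $\delta\to0$ shows that, for each $n$ and $k$, the exponent in (a) cannot be reduced.

When $k=0$ we have $\kappa_c=1$. For continuous responses, conditioning on the data therefore leaves the bound $\alpha/(1-\delta)$ in place. In general,
\begin{equation}\label{eq:kappa}
\kappa_c\le(k+1)^{k+1}/k^k\le e(k+1).
\end{equation}
A plain holdout test treats the $k$ extra points as independent trials and has power $\min\{1,\alpha(1-\delta)^{-k}\}$ when $\delta_\eps^*=0$. Thus no valid test outperforms a holdout set of size $\lceil e(k+1)\rceil$, however large the training set is.

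\subsection{Algorithms that are stable only on average}\label{sec:average}

The tie test inspects every dataset that can be assembled from the observed values, including very unlikely ones. Can a test have high power whenever $\delta^*_\eps$ is small? Even for uniform distributions, this is possible only at much smaller support sizes.

\begin{theorem}\label{thm:average}
Fix $\alpha$ and $\delta$, and let $K=K_n$. Consider sequences $(\A_n,P_n)$ in which $P_n$ is uniform on at most $K$ points and $\delta^*_\eps\to0$.
\begin{enumerate}
\item[(a)] If $K/n^{3/2}\to0$, there are tests, valid for all large $n$, whose power tends to one along every such sequence. They call the algorithm $2\lceil2/(\alpha\delta)\rceil$ times.
\item[(b)] If $K/n^{3/2}\to\infty$, then any valid tests have power at most $\alpha+\delta+o(1)$ along some such sequence.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:average}. It also shows that the conclusion of (a) would hold for all $K=o(n^2)$ if validity were required only for distributions on at most $K$ points. The obstruction in (b) comes from distributions whose ties all arise in a subpopulation of small mass. Without three-way ties, the test cannot rule these out.

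\section{Discussion}

Data-conditional stability escapes the bound of \citet{KB} for discrete data, up to support sizes of order $n^2$, and does not escape it for continuous responses. For an analyst who can spare some data, the comparison favors a small holdout set. Full power takes about $\log(1/\alpha)/\delta$ held-out points, against $1/(2\pi\alpha^2\delta^2)$ ties.

Several questions remain. The constant in Theorem~\ref{thm:main} is shown to be sharp only as $\delta\to0$. The tie test can require exponentially many fits, and we do not know how few suffice. Finally, Theorem~\ref{thm:average} gives the threshold for uniform distributions only. For arbitrary distributions on $K$ points it may be smaller.

\appendix

\section{Proof of Theorem~\ref{thm:tie}}\label{app:tie}

A family of finite sets is \emph{hereditary} if it contains all subsets of its members.

\begin{lemma}\label{lem:ties}
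For every $P$ and every measurable hereditary family $\cS$,
\[
\EE\left[\frac{\one\{V_n\in\cS,\ V_{n+1}\notin\cS\}}{q(R)}\right]\le1.
\]
\end{lemma}

\begin{proof}
List the distinct values of an infinite i.i.d.\ sequence in order of appearance as $U_1,U_2,\dots$. The list may be finite. Whenever $U_{j+1}$ exists, let $G_j$ count the draws strictly between the first appearances of $U_j$ and $U_{j+1}$. The waiting time for a new value is independent of which new value appears. Hence, given the list, the $G_j$ are independent, with
\[
\PP\{G_j=g\mid U_1,U_2,\dots\}=p_j^g(1-p_j),\qquad p_j=P(\{U_1,\dots,U_j\}).
\]
Each $G_j$ can be generated as a Poisson variable whose mean is exponential with expectation $p_j/(1-p_j)$. Every finite sum of the $G_j$ is therefore a mixture of Poisson variables, and takes the value $r$ with conditional probability at most $q(r)$.

Since $\cS$ is hereditary, at most one $J$ satisfies $\{U_1,\dots,U_J\}\in\cS$ and $\{U_1,\dots,U_{J+1}\}\notin\cS$. This $J$ is determined by the list. The event in the lemma requires that $J$ exist, that $J\le n$, and that $G_1+\dots+G_J=n-J$. On that event $R=n-J$. The conditional expectation given the list is thus at most one.
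\end{proof}

Apply the lemma to $\cS=\{V:\gamma(V)\le\gamma_0\}$. Let $Z_{n+1}$ be a fresh point and put $F=n^{-1}\sum_{i}f(\D_{-i},Z_{n+1},Z_i)\in[0,1]$. Then
\begin{align*}
\delta\,\PP\{\T=1,\ \delta_\eps(\D)>\delta\}
&\le\EE[\psi(\D)\delta_\eps(\D)]=\EE[\psi(\D)F]\\
&\le\EE\big[F\,\one\{V_{n+1}\in\cS\}\big]+\EE\big[\psi(\D)\one\{V_{n+1}\notin\cS\}\big].
\end{align*}
By exchangeability, $F$ may be replaced by $\bar f(Z_1,\dots,Z_{n+1})$ in the first term, which is therefore at most $\gamma_0$. The second term is at most $\alpha\delta-\gamma_0$ by Lemma~\ref{lem:ties}. This proves validity. The power bound follows from $1/q(r)\ge\sqrt{2\pi r}$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\sigma=n/\sqrt{2K}$, so that $n\sqrt{\pi/K}=\sigma\sqrt{2\pi}$.

\subsection{Power of the tie test}\label{app:achieve}

Let $P$ be supported on at most $K$ points, where $K\ge n$. Concavity of $p\mapsto1-(1-p)^n$ gives
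\[
\EE R\ge n-K\big(1-(1-1/K)^n\big)\ge\binom n2\frac1K-\binom n3\frac1{K^2}
=\sigma^2\Big(1-\frac1n\Big)\Big(1-\frac{n-2}{3K}\Big)\ge\frac{\sigma^2}3.
\]
Let $R_i$ be the number of ties in $\D_{-i}$. Then $R-R_i$ indicates whether the value $Z_i$ is repeated, and at most $2R$ positions hold repeated values. The Efron--Stein inequality gives $\Var R\le\sum_i\EE(R-R_i)^2\le2\EE R$.

In (b) we have $\sigma\to\infty$, so $R\ge(1-o(1))\sigma^2$ with probability tending to one, uniformly in $P$. Theorem~\ref{thm:tie} gives the lower bound on $\beta$.

In (a), if $\sigma\ge1$, the Paley--Zygmund inequality gives $\PP\{R\ge\sigma^2/6\}\ge1/28$, so $\beta\ge c\min\{1,\alpha\delta\sigma\}$. Also $\beta\ge\alpha$ for every $\sigma$, by certifying at random. Together these give the lower bound in (a).

\subsection{A hidden population}

The next lemma is also used in Appendix~\ref{app:continuous}, so we allow any $N_\ell\ge n$. Let $W_1,\dots,W_K$ be i.i.d.\ from a distribution $P_0$ under which $Y$ given $X$ is nonatomic. Draw independent uniform indices $I_1,\dots,I_{N_\ell+N_u}\in[K]$. Give the test the points $W_{I_1},\dots,W_{I_{N_\ell}}$ and the features of the remaining sampled points. For a family $\cS$ of subsets of $[K]$, define
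\[
g_\cS=\frac1{nK}\,\#\Big\{(i,v)\in[n]\times[K]:\ \{I_l:l\le n,\ l\ne i\}\cup\{v\}\notin\cS\Big\}.
\]

\begin{lemma}\label{lem:hide}
Let $\T$ be the output of a valid test run on a fixed algorithm $\A$. Let $\cS$ be a random hereditary family, independent of the population, the indices and the test's randomness. Then
\[
\PP\big\{\T=1,\ \{I_1,\dots,I_{N_\ell}\}\in\cS,\ g_\cS>\delta\big\}\le\alpha.
\]
\end{lemma}

\begin{proof}
The $W_v$ are almost surely distinct. Flag a dataset if it has size $n$, consists of population points, and has index set outside $\cS$. Let $\A'$ agree with $\A$ on unflagged datasets. On flagged ones, set
\[
\A'[z_1,\dots,z_n;\xi](x)=1+\eps+\max_{\omega}\A[z_{\omega(1)},\dots,z_{\omega(n-1)};\xi](x),
\]
where $\omega$ ranges over permutations of $[n]$. This is a symmetric measurable algorithm. For $\A'$ and the uniform distribution on the population, $\delta_\eps(\D)\ge g_\cS$. Let $\T'$ be the output of the test on $\A'$, with the same data and randomness. Applying validity conditionally on the population and $\cS$ gives $\PP\{\T'=1,\ g_\cS>\delta\}\le\alpha$.

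Now consider the run on $\A$. Condition on the indices, all population features, the labeled data and the test's randomness. The countably many queried points are then fixed. The responses of the $W_v$ with $v\notin\{I_1,\dots,I_{N_\ell}\}$ still have nonatomic laws, so almost surely none of these points is queried. If $\{I_1,\dots,I_{N_\ell}\}\in\cS$, heredity implies that no query is flagged. By induction on the calls the two runs then coincide, and $\T=\T'$.
\end{proof}

\subsection{A bound for each range of tie counts}

Fix an algorithm and a valid test. Take $N_\ell=n$, and let $P_0$ have $X=0$ and $Y\sim\mathrm{Uniform}[0,1]$. Write $\PP_K$ for probability in the experiment above. Since $\PP_K\{\T=1\}$ is an average of powers over distributions on $K$ points, it suffices to bound it. Taking $\A\equiv0$ then bounds $\beta(n,K)$.

\begin{lemma}\label{lem:window}
Let $J$ be a set of at most $w$ consecutive integers. If $\delta\le1/2$ and $K\ge10n$, then
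\[
\PP_K\{\T=1,\ R\in J\}\le C\alpha(1+\delta w).
\]
If $\delta\to0$, $K/n\to\infty$ and $\delta w\to\infty$, the bound improves to $(1+o(1))\alpha\delta w$, uniformly in $J$, the algorithm and the test.
\end{lemma}

\begin{proof}
We may assume $\emptyset\ne J\subseteq\{0,\dots,n-1\}$. Fix $\rho\in(0,1/4]$, and put
\[
h=\Big\lfloor\frac{\delta K}{1-\rho}\Big\rfloor+1,\qquad b=\frac{h}{K-n-h}.
\]
Our assumptions give $K-n-h\ge K/6$, so $b\le8\delta+6/K\le5$.

For $\nu>0$, take an independent $\mathrm{Poisson}(\nu)$ number of copies of each $h$-element subset of $[K]$. Call these copies \emph{holes}. Let $\cS$ consist of the sets that are disjoint from at least one hole. This family is hereditary.

Condition on the indices, and suppose $S=\{I_1,\dots,I_n\}$ has $n-r$ elements. The number of holes disjoint from $S$ is Poisson with mean
\[
\mu_r=\nu\binom{K-n+r}{h},\qquad\text{and}\qquad1\le\frac{\mu_{r+1}}{\mu_r}\le1+b.
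\]
Call $i\in[n]$ \emph{spoiled} if some hole meets $S$ in exactly $\{I_i\}$. This has probability at most $\mu_{r+1}-\mu_r\le b\mu_r$. The set of spoiled positions is independent of the holes disjoint from $S$. By Markov's inequality, with probability at least
\[
\mu_re^{-\mu_r}(1-b\mu_r/\rho)_+,
\]
exactly one hole is disjoint from $S$ and at most $\rho n$ positions are spoiled.

On this event $S\in\cS$. Moreover, if $i$ is unspoiled and $v$ belongs to the unique disjoint hole, then $\{I_l:l\le n,\ l\ne i\}\cup\{v\}$ meets every hole. Hence $g_\cS\ge(1-\rho)h/K>\delta$. The holes are independent of $\T$ and the indices, so Lemma~\ref{lem:hide} yields
\[
\sum_{r\in J}\PP_K\{\T=1,\ R=r\}\,\mu_re^{-\mu_r}(1-b\mu_r/\rho)_+\le\alpha\qquad\text{for every }\nu>0.
\]

Integrate against $d\nu/\nu$, from the value of $\nu$ at which $\mu_{\max J}=\rho^3$ to the value at which $\mu_{\min J}=\rho^{-3}$. This range has logarithmic length at most $6\log(1/\rho)+b|J|$. On it, each $\mu_r$ with $r\in J$ sweeps over all of $[\rho^3,\rho^{-3}]$. Therefore
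\[
\PP_K\{\T=1,\ R\in J\}\int_{\rho^3}^{\rho^{-3}}e^{-\mu}(1-b\mu/\rho)_+\,d\mu\le\alpha\big(6\log(1/\rho)+b|J|\big).
\]
For $\rho=1/4$, the integral is bounded below by a positive constant because $b\le5$, and $b|J|\le8\delta w+1$. This proves the first claim.

For the second claim, fix $\rho$. Then $b\to0$ and $b|J|\le(1+o(1))\delta w/(1-\rho)$, while the integral tends to $e^{-\rho^3}-e^{-\rho^{-3}}$. Now let $\rho\to0$.
\end{proof}

\subsection{Changing the population size}

Given $R=r$, the pattern of ties is a uniformly random partition of $[n]$ into $n-r$ blocks, and the distinct responses are i.i.d.\ uniform. The unlabeled data are constant. Consequently, $\PP_K\{\T=1\mid R=r\}$ \emph{is the same for all $K\ge n$}. We can therefore transfer Lemma~\ref{lem:window} between population sizes by comparing the probabilities
\[
\pi_K(r)=\PP_K\{R=r\}=a_{n,r}\,K^{-r}\prod_{0\le l<n-r}(1-l/K),
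\]
where $a_{n,r}$ counts the partitions. Extend this formula to real $K>n$. The derivative of $\log\pi_K(r)$ with respect to $\log K$ is $\sigma x(r)$, where
\[
x(r)=\frac1\sigma\Big(\sum_{l<n-r}\frac{l}{K-l}-r\Big).
\]
The second derivative is $-\sum_{l<n-r}lK/(K-l)^2\ge-n^2K/\{2(K-n)^2\}$. For $K'=Ke^{u/\sigma}>n$, Taylor's theorem thus gives
\begin{equation}\label{eq:tilt}
\pi_K(r)\le\pi_{K'}(r)\exp\big\{-u\,x(r)+Au^2/2\big\},\qquad A=\frac{KK_*}{(K_*-n)^2},\quad K_*=\min\{K,K'\}.
\end{equation}
From now on $x(\cdot)$ and $\sigma$ refer to the original $K$. Since $x(r)-x(r+1)\ge1/\sigma$, each set $\{r:x(r)\in[u,u+\theta)\}$ consists of at most $\theta\sigma+1$ consecutive integers.

\paragraph{Part (a).}
Suppose first that $\sigma\ge2$. Take $K_+=\lceil Ke^{1/\sigma}\rceil$ and $K_-=\lfloor Ke^{-1/\sigma}\rfloor\ge K/2\ge10n$. These correspond to $u\in[1,2]$ and $u\in[-2,-1]$ in \eqref{eq:tilt}, with $A\le3$. Hence
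\[
\pi_K(r)\le e^{6-|x(r)|}\big(\pi_{K_+}(r)+\pi_{K_-}(r)\big).
\]
Split the range of $x$ into unit intervals, and apply Lemma~\ref{lem:window} at $K_+$ and $K_-$ to each. For every integer $M\ge0$, we obtain
\begin{equation}\label{eq:tail}
\PP_K\{\T=1,\ |x(R)|\ge M\}\le Ce^{-M}\alpha(1+\delta\sigma).
\end{equation}
The case $M=0$ is the desired bound.

If $\sigma<2$ and $n\le200$, apply Lemma~\ref{lem:window} with $w=n$. If $\sigma<2$ and $n>200$, use the smaller population size $\lfloor n^2/8\rfloor\ge20n$, for which $2\le\sigma\le3$. In both cases the bound is $C\alpha$.

\paragraph{Part (b).}
Fix an integer $M\ge1$, and fix $\theta>0$ with $1/\theta$ an integer. For each $u\in\theta\mathbb{Z}\cap[-M,M)$, let $K'$ be the integer nearest to $Ke^{u/\sigma}$. Rounding changes $u$ by $o(1)$, and $A\to1$. By \eqref{eq:tilt} and the second claim of Lemma~\ref{lem:window}, applied at $K'$,
\[
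\PP_K\{\T=1,\ x(R)\in[u,u+\theta)\}\le(1+o(1))\,e^{-u^2/2+M\theta}\,\alpha\delta\theta\sigma.
\]
Summing over $u$ and adding \eqref{eq:tail} gives
\[
\limsup\frac{\PP_K\{\T=1\}}{\alpha\delta\sigma}\le e^{M\theta}\sum_u\theta e^{-u^2/2}+Ce^{-M}.
\]
Let $\theta\to0$ and then $M\to\infty$. The right side tends to $\sqrt{2\pi}$, which completes the proof.

\section{Proof of Theorem~\ref{thm:continuous}}\label{app:continuous}

Write $N=n+k$. If $s\sim\mathrm{Binomial}(N,\theta)$, the expectation of $\binom{n-1}{s-1}/\binom Ns$ is $\theta(1-\theta)^k$, where the ratio is zero for $s\notin[n]$. Taking $\theta=1/(k+1)$ proves \eqref{eq:kappa}.

\subsection{Part (a)}

Use Lemma~\ref{lem:hide} with $P_0=P$ and $K\to\infty$. With probability $1-o(1)$ all sampled indices are distinct. Conditionally on any such indices, the data are i.i.d.\ from $P$.

Let $s$ attain the minimum defining $\kappa_c$, and fix $\delta'\in(\delta,1)$. Forbid each $s$-element subset of $[K]$ independently with probability $p$, where $(1-p)^{\binom{n-1}{s-1}}=1-\delta'$. Let $\cS$ consist of the sets containing no forbidden set. Given distinct indices, the event $\{I_1,\dots,I_N\}\in\cS$ has probability $(1-\delta')^{\kappa_c}$.

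Fix $i\le n$. For $v\notin\{I_1,\dots,I_N\}$, consider the event that some forbidden set consists of $v$ and $s-1$ elements of $\{I_l:l\le n,\ l\ne i\}$. These events have probability $\delta'$ and are independent over $v$. By the law of large numbers and a union bound over $i$, we have $g_\cS>\delta$ with probability $1-o(1)$. Letting $K\to\infty$ in Lemma~\ref{lem:hide} gives $\PP\{\T=1\}(1-\delta')^{\kappa_c}\le\alpha$. Finally let $\delta'\downarrow\delta$.

\subsection{Part (b)}

Let $G$ be the following event: for every ordered choice of $n$ of the $N$ labeled points, and almost every seed, deleting the last point moves no prediction by more than $\eps$. This event is symmetric in the labeled data and universally measurable. A test that sees the fitted models can decide it almost surely, using infinitely many independent seeds. On $G$, certify with probability $\min\{1,2\alpha,\alpha(1+\kappa_c\delta)\}$, and otherwise do not certify. The power claim is immediate. For validity, it suffices to show that
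\[
p:=\PP\big(G\cap\{\delta_\eps(\D)>\delta\}\big)\le\max\Big\{\frac12,\frac1{1+\kappa_c\delta}\Big\}.
\]

Let $u(\D)=\PP(G\mid\D)$, obtained by integrating out the extra points, and let $\D^{(i)}=(\D_{-i},Z)$ with $Z$ fresh. If $f(\D_{-i},Z,Z_i)>0$, then $u(\D^{(i)})=0$. By Jensen's inequality and symmetry,
\[
\delta p^2\le\EE\big[u(\D)^2\delta_\eps(\D)\big]\le\EE\big[u(\D)^2\one\{u(\D^{(n)})=0\}\big]\le\tfrac12\EE\big(u(\D)-u(\D^{(n)})\big)^2.
\]
Write $\one_G=\sum_{S\subseteq[N]}G_S$ for the orthogonal Hoeffding decomposition. The last expression equals $\sum_{n\in S\subseteq[n]}\EE G_S^2$. By symmetry, $\EE G_S^2$ depends only on $s=|S|$, and this sum includes $\binom{n-1}{s-1}$ of the $\binom Ns$ sets of size $s$. Therefore
\[
\kappa_c\delta p^2\le\Var(\one_G)=\PP(G)(1-\PP(G)).
\]
If $p>1/2$, the right side is at most $p(1-p)$, because $\PP(G)\ge p$. Thus $p\le1/(1+\kappa_c\delta)$.

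\section{Proof of Theorem~\ref{thm:average}}\label{app:average}

\subsection{Part (a)}

\paragraph{The test.}
Put $m=\lceil2/(\alpha\delta)\rceil$ and $\rho=\alpha\delta/(9m)$. Let $U_2$ and $U_3$ be the fractions of pairs and of triples in $\D$ whose members are all equal. The sample \emph{passes the screen} if
\[
U_2\ge\frac1{2K}\qquad\text{and}\qquad U_3\le(1+\rho)U_2^2.
\]

Consider the following Markov chain on multisets of $n+1$ points (the Moran resampling chain). At step $l$, order the current multiset $M_l$ uniformly at random as $z_1,\dots,z_{n+1}$. With a fresh seed, record
\[
F_l=\one\Big\{\big|\A[z_1,\dots,z_n;\xi](x_{n+1})-\A[z_1,\dots,z_{n-1};\xi](x_{n+1})\big|>\eps\Big\}.
\]
Then delete $z_n$ and duplicate a uniformly chosen remaining point to obtain $M_{l+1}$.

The test forms $M_1$ by duplicating a uniformly chosen point of $\D$. It certifies if the sample passes the screen and $F_1=\dots=F_m=0$.

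\paragraph{Approximate stationarity.}
For the analysis, start the chain at an i.i.d.\ sample $M_0$ of size $n+1$, and identify $\D$ with the points left after the first deletion. Then $\EE[F_0\mid\D]=\delta_\eps(\D)$, and $F_0$ is independent of $\T$ given $\D$.

Let $\tau$ be the total variation distance between the laws of $M_0$ and $M_1$. The laws of $M_0$ and $M_l$ are then within $l\tau$. The events
\[
E_l=\{F_l=1,\ F_{l+1}=\dots=F_{l+m}=0\},\qquad l=0,\dots,m,
\]
are disjoint, and $\PP(E_l)\ge\PP(E_0)-l\tau$. It follows that $\PP(E_0)\le1/(m+1)+m\tau/2$. Thus
\begin{equation}\label{eq:chain}
\PP\{\T=1,\ \delta_\eps(\D)>\delta\}\le\frac{\PP(E_0)}\delta\le\frac\alpha2+\frac{m\tau}{2\delta},\qquad\PP\{F_l=1\}\le\delta^*_\eps+l\tau.
\end{equation}

To bound $\tau$, we use a truncated version of the calculation in \citet[Lemma 3.4]{FKMT}. Let $p(z)=P(\{z\})$, and let $B$ be a finite set of atoms. Put $M_1$ in random order. The part of its law on which the duplicated point lies in $B$ has density
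\[
\Lambda=\binom{n+1}2^{-1}\sum_{i<j}\frac{\one\{z_i=z_j\in B\}}{p(z_i)}
\]
with respect to $P^{n+1}$. The kernel of this U-statistic has mean $P(B)$, second moment $|B|$, and conditional mean $\one\{z_i\in B\}$ given $z_i$. Hence
\begin{equation}\label{eq:tau}
\tau\le\EE(1-\Lambda)_+\le1-P(B)+\sqrt{4/n+2|B|/n^2}.
\end{equation}
In particular, $\tau\to0$ uniformly over distributions on $o(n^2)$ points. Omitting the screen therefore proves the remark after Theorem~\ref{thm:average}.

\paragraph{Validity and power.}
Let $s_j=\sum_zp(z)^j$. Then $\EE U_2=s_2=\EE p(Z)$ and $\EE U_3=s_3=\EE p(Z)^2\ge s_2^2$. Grouping pairs of $j$-tuples by their overlap $a$, and using $s_{2j-a}\le s_j^{(2j-a)/j}$, gives
\[
\Var U_j\le C\sum_{a=1}^jn^{-a}s_{2j-a}\le Cs_j^2\sum_{a=1}^j\big(ns_j^{1/j}\big)^{-a}\qquad(j=2,3;\ s_2>0).
\]
Since $K=o(n^{3/2})$, both ratios $U_j/s_j$ tend to one in probability, uniformly over $P$ with $s_2\ge\rho/K$. There are three cases.
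\begin{itemize}
\item If $s_2<\rho/K$, the screen is passed with probability at most $2\rho\le\alpha$, by Markov's inequality.
\item If $s_2\ge\rho/K$ and $s_3>(1+2\rho)s_2^2$, the screen is passed with probability $o(1)$, uniformly in $P$.
\item Otherwise $s_2\ge\rho/K$ and $\Var p(Z)\le2\rho s_2^2$. The set $B=\{z:p(z)\ge s_2/2\}$ has $P(B)\ge1-8\rho$ and $|B|\le2K/\rho$. By \eqref{eq:tau}, $\tau\le8\rho+o(1)\le\alpha\delta/m$ for large $n$, and \eqref{eq:chain} bounds the error by $\alpha$.
\end{itemize}
Thus the test is valid for all large $n$.

If $P$ is uniform on at most $K$ points, then $s_2\ge1/K$, $s_3=s_2^2$ and $\tau\to0$. The screen is passed with probability tending to one. When $\delta^*_\eps\to0$, \eqref{eq:chain} shows that the power tends to one.

\subsection{Part (b)}

By decreasing $K$, we may assume $K\le n^{7/4}$. Put $L=n^2/K$, so that $L\to\infty$ and $L^2/n\to0$. Define
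\[
K_0=\lceil KL^2/n\rceil,\qquad\eta=\sqrt{K_0/K},\qquad M=\eta^{-1/2}.
\]
Then $M\to\infty$, $M\eta\to0$ and $L^2/(\eta n)\to0$.

Take a population $W_v=(0,Y^{(v)})$, $v\in[K+n^3]$, with i.i.d.\ uniform responses. We sample indices from one of two laws:
\[
Q=\mathrm{Uniform}([K]),\qquad Q'=\eta\,\mathrm{Uniform}(H_0)+(1-\eta)\,\mathrm{Uniform}(H_1),
\]
where $H_0=[K_0]$ and $H_1$ is a disjoint set of $n^3$ indices. Let $S$ be the set of the $n$ labeled sample's indices, with its elements identified by their order of first appearance. Call an $n$-tuple \emph{simple} if no index occurs three times.

\paragraph{Step 1: comparing the samples.}
Under $Q'$, put $H=H_0\cap S$. Under $Q$, let $H$ contain every repeated index, and each other element of $S$ independently with probability $\eta$. We claim that the two laws of (tie pattern, $H$) are at total variation distance $o(1)$.

Fix a simple pattern with $r$ ties and $j=n-r$ distinct values, and a set $H$ of size $h$ containing the repeated values. Its probabilities under $Q$ and $Q'$ are, respectively,
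\[
\frac{\eta^{h-r}(1-\eta)^{j-h}}{K^r}\prod_{l<j}\Big(1-\frac lK\Big),\qquad
\frac{\eta^{h+r}(1-\eta)^{j-h}}{K_0^r}\prod_{l<h}\Big(1-\frac l{K_0}\Big)\prod_{l<j-h}\Big(1-\frac l{n^3}\Big).
\]
The factors in front agree, since $K_0=\eta^2K$. Under $Q$, the sample is simple with probability $1-O(L^2/n)$. Also $r=O_P(L)$, and
\[
h=\eta j\Big\{1+O_P\Big(\frac L{\eta n}+\frac1{\sqrt{\eta n}}\Big)\Big\}.
\]
The logarithm of the likelihood ratio is therefore
\[
\frac{j(j-1)}{2K}-\frac{h(h-1)}{2\eta^2K}+O_P\Big(\frac{h^3}{K_0^2}+\frac{n^3}{K^2}+\frac1n\Big)=O_P\Big(\frac{L^2}{\eta n}+\frac L{\sqrt{\eta n}}\Big)=o_P(1).
\]
This proves the claim. By Appendix~\ref{app:achieve}, $R\to\infty$ in probability under $Q$. So with probability tending to one, a $Q'$-sample is simple, has at least one tie, and has all its repeated indices in $H_0$.

\paragraph{Step 2: two random algorithms.}
Fix $p\in(\delta,1)$, and \emph{mark} each set of indices independently with probability $p$. Independently, for each $l=0,\dots,n$, draw a $\mathrm{Poisson}(M\eta^{-l})$ number of \emph{decoys of level $l$}. Each decoy is an independent random set that includes each index independently with probability $\eta$.

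Flag an $n$-tuple with $r$ ties if it is simple, its set of entries is marked, and its repeated indices all lie in a single decoy of level less than $r$. Let $\A$ return the constant $1+\eps$ on datasets of $n$ population points with flagged index tuple, and the constant $0$ on every other dataset. Define $\A'$ in the same way, with $H_0$ added as one more decoy of level $0$.

For $\A$ and $Q$, the parameter $\delta^*_\eps$ is the probability that the sample is flagged. Averaging over the construction,
\begin{equation}\label{eq:small}
\EE\,\delta^*_\eps\le\max_r\sum_{l<r}M\eta^{-l}\eta^r\le\frac{M\eta}{1-\eta}\to0.
\end{equation}

For $\A'$ and $Q'$, the quantity $\delta_\eps(\D)$ is the probability, over uniform $i$ and $v\sim Q'$, that replacing the $i$th index by $v$ gives a flagged tuple. The new tuple is itself a $Q'$-sample. By Step 1, $\delta_\eps(\D)$ is within $o_P(1)$ of the probability that its set of entries is marked.

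For a fixed sample and a fixed $i$, these sets are distinct as $v$ ranges over the unsampled indices. The $Q'$-weighted fraction that are marked thus has mean $p$ and variance at most $q_*+(nq_*)^2$, where $q_*=\max_vQ'(v)$. Since $nq_*\le L/(\eta n)+n^{-2}\to0$, averaging over $i$ shows that $\delta_\eps(\D)\to p$ in probability. Validity now gives
\begin{equation}\label{eq:null}
\PP_{\A',Q'}\{\T=1\}\le\alpha+o(1),
\end{equation}
where the probability includes the random construction.

\paragraph{Step 3: comparing the runs.}
In either experiment, consider the algorithm that honors only flags of tuples drawn from $S$. It does not depend on the unsampled responses. As in Lemma~\ref{lem:hide}, the run on this algorithm almost surely never queries an unsampled population point, and so it coincides with the actual run. The law of the output is therefore determined by the tie pattern, the marks of subsets of $S$, and the levels of the decoys together with their intersections with $S$.

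In the experiment $(\A',Q')$, suppose we answer the queries with the level of $H_0$ changed from $0$ to the observed number of ties $R$. If $S$ is unmarked, no answer changes. Indeed, a tuple drawn from $S$ can then be flagged only if it omits some element of $S$, and such a tuple has more than $R$ ties. Since $S$ is marked with probability $p$, \eqref{eq:null} shows that the modified experiment certifies with probability at most $\alpha+p+o(1)$.

By Step 1, at a further cost of $o(1)$ we may generate (tie pattern, $H$) under $Q$ and assume that the pattern is simple. Given the pattern, the decoys of level $R$ that contain all $R$ repeated indices are $\mathrm{Poisson}(M)$ in number. Their intersections with $S$ are independent copies of $H$, and they are independent of the other decoys and of the marks. The modified experiment thus differs from $(\A,Q)$ only in having $1+\mathrm{Poisson}(M)$ such decoys. The total variation distance between the two counts tends to zero as $M\to\infty$. Hence
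\[
\PP_{\A,Q}\{\T=1\}\le\alpha+p+o(1).
\]

By \eqref{eq:small}, the construction has $\delta^*_\eps\le\sqrt{M\eta}$ with probability $1-o(1)$. Some realization with this property therefore has power at most $\alpha+p+o(1)$. Letting $p$ decrease to $\delta$ sufficiently slowly completes the proof.

\end{document}
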